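\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{Satz}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\PD}{\mathcal{P}}

\title{A short proof of the nonlinear dwell-time theorem for impulsive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Dashkovskiy and Mironchenko. It states that an impulsive system on a Banach space, which has an ISS-Lyapunov function $V$ with a positive definite decay rate $\varphi$, is input-to-state stable (ISS) under the nonlinear fixed dwell-time condition, provided that the jump map is bounded on bounded sets and continuous at the origin. The proof is one induction over the impulse times for the function $V\exp\int_1^V ds/\varphi(s)$. It gives a closed formula for the transient bound, uniform over all admissible impulse time sequences. The assumption on the jump map is missing from the original statement, and examples show that neither half of it can be dropped. We need it only to bound the gain: the estimate itself holds under the original hypotheses alone.
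\end{abstract}

\section{Introduction}

Many processes evolve continuously except at prescribed moments, when their state is reset. They are modeled by impulsive systems \cite{SaP95}. Robustness of such systems with respect to disturbances is usually expressed by input-to-state stability (ISS), a notion due to Sontag \cite{Son89}.

If the flow is stabilizing and the jumps are not, then ISS can be expected only when the jumps are sufficiently rare. For exponential ISS-Lyapunov functions this was quantified in \cite{HLT08}. Nonlinear rates were used for impulsive switched systems in \cite{LLX12}, and for systems on Banach spaces by Dashkovskiy and Mironchenko \cite{DaM13}. The main theorem of the latter paper \cite[Theorem 1]{DaM13} derives ISS from the nonlinear fixed dwell-time (FDT) condition of \cite{SaP95}. It requires in addition a bound on the jumps from states that are small compared with the input. This bound is used tacitly in \cite{DaM13}. It is assumed explicitly in \cite{MaH20}, and the omission is pointed out in \cite[Remark 1]{BaA22}.

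The proofs known to us rest on the primitive $F$ of $1/\varphi$, where $\varphi$ is the decay rate of the Lyapunov function $V$. Estimating $F(V)$ is easy. The effort goes into converting this estimate into a $\KL$-bound, since $F$ may be bounded from above or from below, and into accounting for the input.

In \cite{DaM13} a bound is interpolated between the impulse times, shown to converge by contradiction, and then regularized twice. It depends on the impulse time sequence. Uniformity over the sequences was obtained, for finite-dimensional systems, by Mancilla-Aguilar and Haimovich \cite[Theorems 3.1 and 4.4]{MaH20}. They first prove a reduction to a scalar impulsive inclusion without inputs and then analyze this inclusion; see also \cite{MHF20}. Bachmann and Ahmed \cite[Theorems 1 and 4]{BaA22} build a time-varying Lyapunov function as a maximum of two auxiliary functions. They then apply a direct Lyapunov theorem, whose proof distinguishes whether $F$ is bounded from below. A similar distinction, together with a separate short-time estimate, appears in \cite[Theorem 9]{ABT24}. All these arguments treat separately the times before and after the trajectory reaches a ball determined by the input. Several of the cited papers cover more general systems than we do.

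Our aim is a proof which needs none of these constructions. We use the function
\[
\rho(s)=s\,e^{F(s)},
\]
which is of class $\Kinf$ whatever the range of $F$ is. From the first impulse on, and above a level determined by the input, $e^{F(V)}$ decays exponentially from one impulse time to the next. In particular $V$ does not grow from one impulse time to the next, so the product $\rho(V)$ decays exponentially too. An induction then yields the transient bound and the gain at once. We never invert $F$, and the only external fact we use is the monotonicity test for Dini derivatives.

The estimate of $F(V)$ is taken from \cite{SaP95,DaM13}. Rescaling a Lyapunov function by the exponential of such an integral is classical, as is decreasing the rate so that the integral diverges at both ends; see \cite{Son89,PrW96} and, for switched systems, \cite{ZhT19}. Our $\rho$ is a rescaling of this kind. What we add is the observation that it settles the dwell-time theorem, although the decreased rate may violate every FDT condition (Remark~\ref{rem:rate}).

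Section~\ref{sec:prelim} fixes the setting. The theorem is proved in Section~\ref{sec:main}, where we also discuss the assumption on the jump map. Section~\ref{sec:concl} contains final remarks.

\section{Preliminaries}
\label{sec:prelim}

Let $X$ and $U$ be Banach spaces. The inputs are bounded, piecewise continuous, right-continuous $U$-valued functions. They form the space $U_c$ with the supremum norm. We fix an initial time $t_0$ and study the system
\begin{equation}
\label{sys}
\left\{
\begin{array}{ll}
\dot x(t)=Ax(t)+f(x(t),u(t)), & t\in[t_0,\infty)\setminus T,\\
x(t)=g(x^-(t),u^-(t)), & t\in T,
\end{array}
\right.
\end{equation}
with $x(t_0)=x_0$. Here $A$ generates a $C_0$-semigroup on $X$, the maps $f,g:X\times U\to X$ vanish at $(0,0)$, and the superscript ``$-$'' denotes the left limit. The impulse times $T=\{t_1,t_2,\dots\}$ satisfy $t_0<t_1<t_2<\cdots$; no jump is applied at $t_0$, where the state is prescribed. As in \cite{DaM13}, solutions are assumed to exist on $[t_0,\infty)$ and to be unique. They are continuous on each $[t_k,t_{k+1})$ and have left limits.

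For $\theta>0$ let $S_\theta$ be the set of all $T$ with $t_{k+1}-t_k\ge\theta$ for all $k\ge1$. The difference $t_1-t_0$ may be arbitrarily small.

We write $\PD$ for the continuous functions $\R_+\to\R_+$ that vanish exactly at $0$, $\K$ for the strictly increasing functions in $\PD$, and $\Kinf$ for the unbounded functions in $\K$. A continuous function $\beta:\R_+^2\to\R_+$ belongs to $\KL$ if $\beta(\cdot,\tau)\in\K$ for all $\tau\ge0$ and $\beta(s,\cdot)$ decreases strictly to $0$ for all $s>0$.

\begin{Def}
System \eqref{sys} is \emph{ISS} for a sequence $T$ if there are $\beta\in\KL$ and $\gamma\in\Kinf$ such that for all $x_0\in X$, $u\in U_c$ and $t\ge t_0$
\begin{equation}
\label{iss}
\|x(t)\|_X\le\beta(\|x_0\|_X,t-t_0)+\gamma(\|u\|_{U_c}).
\end{equation}
It is \emph{globally stable (GS)} if this holds with a $\Kinf$-function of $\|x_0\|_X$ in place of the first summand. Either property is \emph{uniform over $S_\theta$} if the same functions serve for all $T\in S_\theta$.
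\end{Def}

\begin{Def}
The jump map $g$ is \emph{$\K$-bounded} if for some $\eta\in\Kinf$
\[
\|g(x,\xi)\|_X\le\eta(\|x\|_X+\|\xi\|_U),\qquad x\in X,\ \xi\in U.
\]
\end{Def}

Equivalently, $g$ is bounded on bounded sets and continuous at $(0,0)$. This is the case if $g$ is Lipschitz on bounded sets, or if $g$ is continuous and $X,U$ are finite-dimensional.

By $D^+$ we denote the upper right Dini derivative. We use the classical fact that a continuous function on an interval with $D^+\le0$ everywhere is nonincreasing \cite[Appendix I]{RHL77}.

\section{Lyapunov ISS theorem under the fixed dwell-time condition}
\label{sec:main}

We work with the Lyapunov functions of \cite{DaM13} in the case of a stabilizing flow.

\begin{Def}
\label{def:lf}
A continuous $V:X\to\R_+$ is an \emph{ISS-Lyapunov function} for \eqref{sys} with rates $\varphi,\alpha\in\PD$ if there are $\psi_1,\psi_2,\chi\in\Kinf$ such that
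\begin{equation}
\label{sandwich}
\psi_1(\|x\|_X)\le V(x)\le\psi_2(\|x\|_X),\qquad x\in X,
\end{equation}
and for all $x\in X$, $\xi\in U$ and all inputs $u$ with $u(0)=\xi$
\begin{equation}
\label{lf}
V(x)\ge\chi(\|\xi\|_U)\quad\Rightarrow\quad
\dot V_u(x)\le-\varphi(V(x))\ \text{ and }\ V(g(x,\xi))\le\alpha(V(x)).
\end{equation}
Here $\dot V_u(x)$ is the upper right Dini derivative at time $0$ of $V$ along the solution without impulses that starts at $x$ and has input $u$.
\end{Def}

For $s>0$ put
\[
F(s):=\int_1^s\frac{da}{\varphi(a)},\qquad
\rho(s):=s\,e^{F(s)},\qquad
\sigma(s):=s+\max_{0\le a\le s}\alpha(a),
\]
and let $\rho(0)=\sigma(0)=0$. Since $F$ is continuous and strictly increasing with $F(1)=0$, we have $\rho(s)\le s$ for $s\le1$ and $\rho(s)\ge s$ for $s\ge1$. Hence $\rho\in\Kinf$. Clearly $\sigma\in\Kinf$, and $\sigma$ dominates both $\alpha$ and the identity. The jumps from small states are measured by
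\[
\kappa(b):=\max\Big\{\chi(b),\ \sup_{V(x)\le\chi(b),\ \|\xi\|_U\le b}V(g(x,\xi))\Big\}\in[0,\infty],\qquad b\ge0.
\]

\begin{Satz}
\label{thm:main}
Let $V$ be an ISS-Lyapunov function for \eqref{sys} with rates $\varphi,\alpha\in\PD$. Suppose that $\theta,\delta>0$ satisfy the FDT condition
\begin{equation}
\label{fdt}
\int_a^{\alpha(a)}\frac{ds}{\varphi(s)}\le\theta-\delta\qquad\text{for all }a>0,
\end{equation}
and set $\lambda:=\min\{1,\delta/\theta\}$. Then for all $T\in S_\theta$, $x_0\in X$, $u\in U_c$ and $t\ge t_0$
\begin{equation}
\label{est}
V(x(t))\le\max\Big\{\rho^{-1}\Big(e^{\theta-\lambda(t-t_0)}\rho\big(\sigma(V(x_0))\big)\Big),\ \kappa(\|u\|_{U_c})\Big\}.
\end{equation}
In particular, if $g$ is $\K$-bounded, then \eqref{sys} is ISS, uniformly over $S_\theta$.
\end{Satz}

\begin{proof}
Write $y(t):=V(x(t))$, $r:=\chi(\|u\|_{U_c})$, $R:=\kappa(\|u\|_{U_c})\ge r$ and $M:=e^\theta\rho(\sigma(y(t_0)))$. Estimate \eqref{est} says that
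\begin{equation}
\label{claim}
y(t)>R\quad\Rightarrow\quad\rho(y(t))\le Me^{-\lambda(t-t_0)}.
\end{equation}
This is clear for $t=t_0$. We prove it on $(t_k,t_{k+1}]$ by induction on $k\ge0$.

Let $t\in(t_k,t_{k+1}]$ and $y(t)>R$. Then $y^-(t)>r$, by continuity if $t<t_{k+1}$ and by the definition of $\kappa$ if $t=t_{k+1}$. On $[t_k,t)$ the function $y$ is continuous, and \eqref{lf}, applied to shifts of $u$, gives $D^+y\le-\varphi(y)$ wherever $y>r$. It follows that $y>r$ on all of $[t_k,t)$: otherwise $y$ would be nonincreasing after the last moment at which $y\le r$, forcing $y^-(t)\le r$. Thus $D^+(F\circ y)=D^+y/\varphi(y)\le-1$ on $[t_k,t)$, and
\begin{equation}
\label{flow}
F(y^-(t))\le F(y(t_k))-(t-t_k).
\end{equation}
If $t<t_{k+1}$, then $y(t)=y^-(t)$. If $t=t_{k+1}$, then \eqref{lf} and \eqref{fdt} give
\begin{equation}
\label{jump}
y(t)\le\alpha(y^-(t)),\qquad F(y(t))\le F(y^-(t))+\theta-\delta.
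\end{equation}

Let $k=0$. By \eqref{flow} we have $y^-(t)\le y(t_0)$. So, with or without a jump at $t$,
\[
y(t)\le\sigma(y(t_0)),\qquad e^{F(y(t))}\le e^{\theta-(t-t_0)}e^{F(y(t_0))}.
\]
Multiplying these inequalities and using $y(t_0)\le\sigma(y(t_0))$ and $\lambda\le1$, we get \eqref{claim}.

Let $k\ge1$. Since $\theta-\delta\le(1-\lambda)\theta\le(1-\lambda)(t_{k+1}-t_k)$, from \eqref{flow} and \eqref{jump} we obtain, with or without a jump at $t$,
\[
F(y(t))\le F(y(t_k))-\lambda(t-t_k).
\]
Hence $y(t)\le y(t_k)$. In particular $y(t_k)>R$, so the induction hypothesis applies at $t_k$. Multiplying as before,
\[
\rho(y(t))=y(t)\,e^{F(y(t))}\le e^{-\lambda(t-t_k)}\rho(y(t_k))\le Me^{-\lambda(t-t_0)}.
\]
This proves \eqref{est}.

If $g$ is $\K$-bounded, then \eqref{sandwich} gives $\kappa\le\pi$, where
\[
\pi(b):=\chi(b)+\psi_2\big(\eta(\psi_1^{-1}(\chi(b))+b)\big)
\]
is of class $\Kinf$. By \eqref{sandwich} and \eqref{est}, inequality \eqref{iss} holds with
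\[
\beta(s,\tau):=\psi_1^{-1}\circ\rho^{-1}\big(e^{\theta-\lambda\tau}\,\rho\circ\sigma\circ\psi_2(s)\big),\qquad
\gamma:=\psi_1^{-1}\circ\pi .
\]
Here $\beta\in\KL$, $\gamma\in\Kinf$, and neither function depends on $T$ or $t_0$.
\end{proof}

\begin{remark}
\label{rem:rate}
The function $\ln\rho$ is a primitive of $1/\varphi(s)+1/s$, which corresponds to the smaller rate $\tilde\varphi(s)=s\varphi(s)/(s+\varphi(s))$. One cannot simply replace $\varphi$ by $\tilde\varphi$ and appeal to the exponential theory. For $\varphi(s)=s^2$ and $\alpha(a)=a+a^2$ the integral in \eqref{fdt} equals $1/(1+a)$, so any $\theta>1$ is admissible. For $\tilde\varphi$ the integral exceeds $\ln(1+a)$, so no $\theta$ is admissible. The proof avoids this difficulty because, after the first impulse, a jump is always estimated together with the flow that precedes it.
\end{remark}

The same argument covers the borderline case treated in \cite[Theorem 2]{DaM13}.

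\begin{Satz}
\label{thm:gs}
Let $g$ be $\K$-bounded, let $V$ be an ISS-Lyapunov function with rates $\varphi,\alpha\in\PD$, and let \eqref{fdt} hold with $\theta>0$ and $\delta=0$. Then \eqref{sys} is GS uniformly over $S_\theta$.
\end{Satz}

\begin{proof}
The proof of \eqref{est} remains valid for $\delta=\lambda=0$. It gives $\|x(t)\|_X\le\beta(\|x_0\|_X,0)+\gamma(\|u\|_{U_c})$, and $\beta(\cdot,0)\in\Kinf$.
\end{proof}

\subsection{The assumption on the jump map}

Estimate \eqref{est} uses only the hypotheses printed in \cite[Theorem 1]{DaM13}. For ISS we have added $\K$-boundedness of $g$. The original proof needs a bound of this kind at the step where a jump from the sublevel set $I_1$ is asserted to land in the sublevel set $I_2$, because \eqref{lf} says nothing about jumps with $V(x)<\chi(\|\xi\|_U)$. Without such a bound the statement is false.

\begin{example}
Consider the flow $\dot x=-x$ with $U=\R$, and let $g$ be any map with $g(x,\xi)=0$ whenever $\|x\|_X\ge|\xi|$. Then $V(x)=\|x\|_X$ is an ISS-Lyapunov function with $\chi=\varphi=\alpha=\mathrm{id}$, and \eqref{fdt} holds with $\theta=\delta=1$. For the following two choices of $g$ the system is not ISS for any $T$.

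(a) \emph{A bounded jump map.} Let $X=\R$ and $g(x,\xi)=1$ for $|x|<|\xi|$. For $x_0=0$ and $u\equiv\varepsilon>0$ we get $x(t_1)=1$. Thus \eqref{iss} would give $1\le\gamma(\varepsilon)$ for all $\varepsilon>0$, which is impossible.

(b) \emph{A continuous jump map.} Let $X=\ell^2$ with the standard basis $(v_n)$, and put
\[
g(x,\xi):=\max\{0,|\xi|-\|x\|_X\}\sum_{n\ge1}n\max\{0,|\langle x,v_n\rangle|-\tfrac12\}\;v_1 .
\]
The sum is locally finite, so $g$ is continuous. For $x_0=e^{t_1-t_0}v_n$ and $u\equiv2$ we get $\|x(t_1)\|_X=n/2$, whereas the right-hand side of \eqref{iss} does not depend on $n$.
\end{example}

\begin{remark}
In the presence of $V$, $\K$-boundedness of $g$ is equivalent to the condition used in \cite{MaH20,BaA22}: for some $\pi\in\Kinf$, the inequality $V(x)\le\chi(\|\xi\|_U)$ implies $V(g(x,\xi))\le\pi(\|\xi\|_U)$. One direction is the bound $\kappa\le\pi$ obtained above. Conversely, this condition and \eqref{lf} give
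\[
V(g(x,\xi))\le\max\{\alpha(V(x)),\pi(\|\xi\|_U)\},\qquad x\in X,\ \xi\in U,
\]
and then $g$ is $\K$-bounded by \eqref{sandwich}. The last display is the jump inequality in the alternative form of ISS-Lyapunov functions, on which the small-gain theorems of \cite{DaM13} are based. For that form Theorem~\ref{thm:main} therefore needs no additional assumption.
\end{remark}

\begin{remark}
For continuous $g$ the assumption is also necessary for uniform ISS over $S_\theta$. Indeed, take $x_0=x$ and $u\equiv\xi$. Then \eqref{iss} at $t=t_1$ gives $\|g(x^-(t_1),\xi)\|_X\le\beta(\|x\|_X,0)+\gamma(\|\xi\|_U)$. As $t_1\downarrow t_0$ we have $x^-(t_1)\to x$, so $g$ is $\K$-bounded with $\eta=\beta(\cdot,0)+\gamma$.
\end{remark}

\section{Concluding remarks and open questions}
\label{sec:concl}

For a stabilizing flow and a $\K$-bounded jump map, we have derived uniform ISS under the nonlinear FDT condition from one induction for $V e^{F(V)}$. The resulting $\KL$-function is explicit, but it is not meant to be sharp. For $\varphi(s)=cs$, for instance, \eqref{est} gives $V$ the decay rate $\lambda c/(1+c)$, while the estimate of $F(V)$ alone gives $\lambda c$.

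We have not considered unstable flows with stabilizing jumps, or interconnections. It would be interesting to know whether a product of this kind also shortens the proofs under the average-type dwell-time conditions of \cite{MHF20}, where $V$ need not decrease from one impulse time to the next.

\end{document}
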